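# Instance-Optimal Stratified Bounds on Probabilities of Causation for Any Number of Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuroki and Cai (2006) narrowed the Tian–Pearl bounds on the probabilities of causation by stratifying on a covariate. Their bounds require the probabilities within every stratum, which cannot be estimated when the strata outnumber the subjects. This paper removes that requirement. We construct confidence bounds that are valid for every sample size and every number of strata. On every population, they come within $O(1/\sqrt{\log n})$ of the best valid procedure that uses a fixed fraction of the $n$ subjects and knows the whole population except for the names of its strata. We also find the exact optimal bounds when $M$ strata are drawn from a common distribution and $n=M^\gamma$ with $\gamma<1$. They form a staircase from the Tian–Pearl bounds to the Kuroki–Cai bounds, with steps at $\gamma=1/2,2/3,3/4,\dots$, and the proposed bounds attain every step.

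## 1 Introduction

Courts and health authorities often need to know how likely it is that an exposure caused an outcome. Pearl (2000) formalized this question through the probabilities of necessity ($PN$), sufficiency ($PS$), and necessity and sufficiency ($PNS$). Tian and Pearl (2000) bounded them from experimental and observational data. Kuroki and Cai (2006) obtained narrower bounds by averaging the Tian–Pearl bounds over the strata of a covariate. Covariate-based bounds were developed further by Dawid, Musio and Murtas (2017) and Mueller, Li and Pearl (2022), and for multivalued variables by Shu, Lei and Li (2026).

When the probabilities within all strata are known, the Kuroki–Cai bounds are sharp. What can be improved is this hypothesis, which fails for fine stratifications. Kallus (2022), Ji, Lei and Spector (2023) and Deja (2026) retain validity by learning the binding term of each stratum on one part of the data and evaluating it on another. This gains nothing in strata whose binding term cannot be predicted. Minimax estimators of the $L_1$ distance (Valiant and Valiant, 2011; Jiao, Han and Weissman, 2018) can also be applied, but their guarantees need order $M/\log M$ subjects for $M$ strata. Zeng et al. (2024) study average causal effects under a similar shortage of subjects.

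Our aim is to find the narrowest bounds that a finite sample can justify, population by population. The main idea is to estimate the contribution of the strata seen in a pilot sample, and to bound the contribution of the unseen strata by a linear program. We then show that every feasible point of the program yields populations that are hard to distinguish from the true one. Hence no valid competitor can report a much better bound.

Several ingredients come from earlier work. Linear programs on counts of repeated observations appear in Efron and Thisted (1976) and Valiant and Valiant (2011). Lower bounds by moment matching and Poisson approximation appear in Raskhodnikova et al. (2009) and Valiant (2011). Kline and Walters (2021) use moment bounds with few observations per group. Comparison with a procedure that knows everything except the labels follows Acharya et al. (2012), Valiant and Valiant (2016) and Blanc, Canonne and Waingarten (2025), who treat closeness testing, distribution learning and uniformity testing, respectively.

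Section 2 fixes the setting. Section 3 gives the bounds and their optimality properties. Section 4 compares them with existing procedures, Section 5 solves an example in closed form, and Section 6 concludes. The main proofs are in the Appendix.

## 2 Preliminary

Let $X\in\{x,x'\}$ be an exposure and $Y\in\{y,y'\}$ an outcome, with potential outcomes $Y_x,Y_{x'}$ and $Y=Y_X$. Write $y_x$ for the event $Y_x=y$. Then
$$PN=P(y'_{x'}\mid x,y),\qquad PS=P(y_x\mid x',y'),\qquad PNS=P(y_x,y'_{x'}).$$
Let $S\in\{1,\dots,M\}$ be a covariate unaffected by $X$. A *population* $P$ is any distribution of $(S,X,Y_x,Y_{x'})$. Empty strata are allowed.

Three independent studies each draw $n$ independent subjects from $P$, with $n$ even. The observational study records $(S,X,Y)$, and the two experimental arms record $(S,Y_x)$ and $(S,Y_{x'})$.

There are eight possible records with $S=s$. Let $\theta_s\in\mathbb R_+^8$ list their probabilities. Write $|\theta|$ for the sum of the coordinates and $w(\theta)=|\theta|/3$, so that $w(\theta_s)=P(s)$. The vector $\theta_s$ is a linear image of the probabilities $P(s,X,Y_x,Y_{x'})$. Let $\mathcal C$ be the image of the nonnegative orthant under this map. An array $(\theta_s)$ comes from a population exactly when every $\theta_s$ lies in the convex cone $\mathcal C$ and $\sum_sw(\theta_s)=1$.

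Define four linear functions of $\theta_s$:
$$\begin{aligned}
\Delta_1&=P(y,s)-P(y_{x'},s), & \Delta_3&=P(x,y,s)+P(x',y',s)-P(y'_{x'},s),\\
\Delta_2&=P(y_x,s)-P(y,s), & \Delta_4&=P(x,y,s)+P(x',y',s)-P(y_x,s).
\end{aligned}$$
Within each cell of $(S,X)$, the studies determine the margins of $Y_x$ and $Y_{x'}$ and leave their dependence free. With $t^+=\max(t,0)$, the Fréchet inequalities give
$$\Delta_1^+\le P(y_x,y'_{x'},x,s)\le P(x,y,s)-\Delta_3^+,$$
$$\Delta_2^+\le P(y_x,y'_{x'},x',s)\le P(x',y',s)-\Delta_4^+,$$
and the endpoints can be attained independently in all cells. Thus each target $\psi$ in Table 1 has the attainable lower bound
$$L(P)=\frac Ap,\qquad A=\sum_sf(\theta_s),\qquad p=\sum_sc(\theta_s).\tag{1}$$
These are the Kuroki–Cai bounds; their equations (8) and (9) are the cases $PN$ and $PNS$. Upper bounds appear here as lower bounds on complements. Pooling all strata gives the Tian–Pearl bounds.

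**Table 1: The six endpoints**

| $\psi$ | $c(\theta_s)$ | $f(\theta_s)$ |
|---|---|---|
| $PN$ | $P(x,y,s)$ | $\Delta_1^+$ |
| $1-PN$ | $P(x,y,s)$ | $\Delta_3^+$ |
| $PS$ | $P(x',y',s)$ | $\Delta_2^+$ |
| $1-PS$ | $P(x',y',s)$ | $\Delta_4^+$ |
| $PNS$ | $P(s)$ | $\Delta_1^++\Delta_2^+$ |
| $1-PNS$ | $P(s)$ | $P(x,y',s)+P(x',y,s)+\Delta_3^++\Delta_4^+$ |

Fix one row and consider populations with $p>0$. The function $f$ is convex, positively homogeneous and 2-Lipschitz in the $L_1$ norm. Also, $0\le f\le c\le w$ on $\mathcal C$, and $c$ is a sum of observational coordinates.

Fix $\alpha\in(0,1/3]$. A *rule* $T$ is a possibly randomized real function of the data. It is *valid* if $\Pr(T\le\psi)\ge1-\alpha$ for every population. Since (1) is attainable, this is equivalent to $\Pr(T\le L(P))\ge1-\alpha$ for every $P$. A rule is *invariant* if renaming the strata in the data does not change the distribution of its output. Our benchmark is
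$$L_m^*(P)=\sup\left\{\ell:\begin{array}{l}\text{some valid invariant rule }T\text{ with }m\text{ subjects}\\ \text{per study has }\Pr_P(T\ge\ell)\ge2\alpha\end{array}\right\}.\tag{2}$$
Clearly $0\le L_m^*(P)\le L(P)\le1$.

The rule in (2) may be tailored to $P$, and it needs to reach $\ell$ only with probability $2\alpha$. Any valid rule becomes invariant if the strata are first renamed at random. So (2) also covers arbitrary valid rules, judged on average over the names of the strata.

## 3 Nonparametric bounds based on sparse stratification

### 3.1 Formulation

Set
$$\beta=\alpha/4,\qquad\rho=\beta^3/2^{13},\qquad\omega=\beta\rho/12.$$
Choose an integer $1\le m\le\omega n$. The default is $m=\lfloor\omega n\rfloor$. Put
$$u=2m,\quad h=u/\rho,\quad g=h-u,\quad\sigma=\sqrt{3h/\beta},\quad M_0=\min\{M,\lfloor3h/\beta\rfloor\}.$$
Then $3h/\beta\le n/2$. Let $r=\sqrt{M_0/(n\log n)}$ if $M_0\ge n^{1/3}$, and $r=\sqrt{M_0/n}$ otherwise. Known results give the following estimate on a short list of strata.

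**Lemma 1.** *For every set $D$ of at most $M_0$ strata there is an estimator $H_D$, based on $n/2$ subjects per study, such that*
$$E\Big|H_D-\sum_{s\in D}f(\theta_s)\Big|\le C_1r,$$
*where $C_1$ is an absolute constant.*

A *Poisson sample of size $t$* takes independent Poisson$(t)$ numbers of subjects from the three studies. Each stratum then has a vector of eight record counts. These vectors are independent, and that of stratum $s$ equals $\kappa\in\mathbb Z_+^8$ with probability
$$\pi_t(\kappa;\theta_s)=e^{-t|\theta_s|}(t\theta_s)^\kappa/\kappa!,$$
in multi-index notation. For a nonnegative measure $\nu$ on $\mathcal C$, define
$$\phi_\kappa(\nu)=\int\pi_h(\kappa;\theta)\,d\nu,\qquad z(\theta)=e^{-g|\theta|},\qquad t_\kappa=4^{|\kappa|}/\sqrt\beta .$$

The proposed bound is computed in three steps. If $M<6h$, skip the first two, let $D$ contain all strata, and set $V=0$.

**(i) Pilot.** From the first half of each study, take independent Poisson samples of sizes $g$ and $u$. If together they require more than $3h/\beta$ subjects, report $\hat L=0$ and stop. Let $D$ be the set of strata seen in the sample of size $g$. For $\kappa\ne0$, let $F_\kappa$ be the number of strata with count vector $\kappa$ in the two samples combined.

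**(ii) Unseen strata.** Let $V$ be the infimum of $\int fz\,d\nu$ over measures $\nu\ge0$ on $\mathcal C$ satisfying
$$\int w\,d\nu\le1,\qquad\int z\,d\nu\le M-|D|+\sigma,\qquad\Big|\sqrt{\phi_\kappa(\nu)}-\sqrt{F_\kappa}\Big|\le t_\kappa\quad(\kappa\ne0).\tag{3}$$
Set $V=0$ if there is no such measure. The last conditions confine each $\phi_\kappa(\nu)$ to an interval, so this is a linear program in $\nu$. They hold automatically once $16^{|\kappa|}\ge3h$.

**(iii) Summary.** From the second half of each study, compute $H_D$ and the sample proportion $\hat p$ that estimates $p$. Report
$$\hat L=\frac{(H_D+V-\delta)^+}{\hat p+\delta},\qquad\delta=\frac{C_1r+n^{-1/2}+g^{-1/2}\mathbf 1\{M\ge6h\}}{\beta}.\tag{4}$$

Applying (4) to a probability of causation and to its complement gives a two-sided interval. By the next theorem, its coverage is at least $1-2\alpha$.

### 3.2 Property of the proposed bounds

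**Theorem 1.** *There is a constant $C$, depending only on $\alpha$, such that the following hold for all $M$, all $1\le m\le\omega n$ and every population $P$.*

*(a) $\hat L\le L(P)$ with probability at least $1-\alpha$.*

*(b) With probability at least $1-\alpha$,*
$$\hat L\ge L_m^*(P)-\frac Cp\left(\sqrt{\frac m{n\log n}}+\frac1{\sqrt m}\right).$$

*(c) If $M<6h$, then $\hat L\ge L(P)-Cr/p$ with probability at least $1-\alpha$.*

With the default $m$, part (c) recovers the Kuroki–Cai bounds at rate $n^{-1/2}$ for fixed $M$. Part (b) becomes
$$\hat L\ge L^*_{\lfloor\omega n\rfloor}(P)-O\big(1/(p\sqrt{\log n})\big).$$
Thus one rule matches every rule in (2), up to a constant factor in sample size and a vanishing error. Neither loss depends on the number of strata or on their sizes, and no overlap or smoothness condition is imposed. For $PNS$ we have $p=1$.

### 3.3 Exact limits under many small strata

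We next compute the best attainable bound. Let $\mu$ be a compactly supported distribution on $\mathcal C$ with $\int w\,d\mu=1$ and $\bar c=\int c\,d\mu>0$. Draw $\vartheta_1,\dots,\vartheta_M$ independently from $\mu$ and set
$$\theta_s=\vartheta_s\Big/\sum_tw(\vartheta_t).$$
Probabilities in this subsection include this draw. The event that $p$ is zero or undefined has vanishing probability and is ignored. We assume one of two conditions:

- *Equal strata:* $w=1$ holds $\mu$-almost surely.
- *Unequal strata:* the support of $\mu$ has nonempty interior in the linear span of $\mathcal C$.

The Kuroki–Cai bound converges to $L_\infty=\int f\,d\mu/\bar c$. For $k\ge1$, define
$$L_k=\frac1{\bar c}\inf\left\{\int f\,d\nu:\ \int\theta^\kappa d\nu=\int\theta^\kappa d\mu\ \text{ for }|\kappa|\le k\right\},\tag{5}$$
where $\nu$ ranges over finitely supported distributions on $\mathcal C$. By Carathéodory's theorem, a feasible $\nu$ exists with $\int f\,d\nu=\int f\,d\mu$. Hence
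$$L_1\le L_2\le\dots\le L_\infty.$$
By Jensen's inequality, $L_1=f(\int\theta\,d\mu)/\bar c$, which is the limiting Tian–Pearl bound.

**Theorem 2.** *Fix $k\ge1$ and $\varepsilon>0$, and let $n,M\to\infty$ with $n/M\to0$.*

*(a) If $n^k/M^{k-1}\to\infty$, the bound (4) with the default $m$ satisfies*
$$\liminf\Pr(\hat L\ge L_k-\varepsilon)\ge1-\alpha.$$

*(b) If $n^{k+1}/M^k\to0$, every sequence of valid rules $T$ with $n$ subjects per study, invariant or not, satisfies*
$$\limsup\Pr(T\ge L_k+\varepsilon)\le\alpha.$$

Therefore, when $n\asymp M^\gamma$ and
$$1-\frac1k<\gamma<1-\frac1{k+1},$$
the optimal bound is exactly $L_k$. Here the comparison is at the same sample size, and (4) uses neither $k$ nor $\mu$.

To measure the distance to the Kuroki–Cai bounds, let $e_k$ be the error of the best uniform approximation to $|t|$ on $[-1,1]$ by polynomials of degree at most $k$. Bernstein (1914) showed that $ke_k$ tends to a positive constant, approximately $0.28$.

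**Proposition 3.** *For equal strata, $L_\infty-L_k\le e_k/\bar c$ for both endpoints of $PN$ and $PS$, and $L_\infty-L_k\le2e_k$ for both endpoints of $PNS$. For every $k$, some $\mu$ with equal strata has $L_\infty-L_k\ge e_k$ for the lower endpoint of $PNS$.*

Together with Theorem 2, this shows that $n=M^{1-\Theta(\varepsilon)}$ subjects are necessary and sufficient to come within a fixed small $\varepsilon$ of the Kuroki–Cai bounds on $PNS$ for all $\mu$ with equal strata. At these sample sizes, almost every stratum contains no sampled subject.

## 4 Comparison with existing procedures

A rule that selects binding terms uses training data to choose, for each $s$, a linear function $v_s\le f$ on $\mathcal C$. It then estimates $\sum_sv_s(\theta_s)$ in place of $A$. Merging strata into learned groups is the special case in which $v_s$ is constant within groups.

Consider equal strata in Section 3.3. At most $3n$ strata occur in the training data, and each contributes at most $1/M$. Given the training data, every other $\vartheta_s$ still has distribution $\mu$. Therefore
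$$E\sum_sv_s(\theta_s)\le f\Big(\int\theta\,d\mu\Big)+\frac{3n}M=\bar cL_1+\frac{3n}M.$$
In this model, such rules gain nothing over Tian–Pearl in the limit when $n/M\to0$. The worst-case error $\sqrt{M/(n\log n)}$ of $L_1$ estimators is also uninformative for $n=M^\gamma$ with $\gamma<1$.

The proposed bounds can gain as soon as $n/\sqrt M\to\infty$. Put $\tau=P(y_x\mid s)-P(y_{x'}\mid s)$. On $\{w=1\}$ we have $\Delta_1^++\Delta_2^+\ge\tau^+\ge(\tau+\tau^2)/2$. For equal strata, matching two moments forces $\nu$ onto $\{w=1\}$. Hence for $PNS$,
$$L_2\ge\tfrac12\left(E_\mu\tau+E_\mu\tau^2\right).$$
This is positive whenever the average effect is zero and the effect varies across strata.

When covariate values carry usable structure, such as a smooth regression, a learned selection can do better than any invariant rule. One may then report the larger of the two bounds, each computed with error probability $\alpha/2$.

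## 5 Example

Take equal strata. Within each stratum, let $X$ be a fair coin independent of the potential outcomes, and let
$$P(y_x\mid s)=\frac{1+\tau}2,\qquad P(y_{x'}\mid s)=\frac{1-\tau}2,\qquad-1\le\tau\le1.\tag{6}$$
On this segment of $\mathcal C$, we have $\Delta_1=\Delta_2=\tau/2$ and $\Delta_3=\Delta_4=0$.

Let $\tau=\sin U$, with $U$ uniform on $[0,2\pi]$. The limiting Tian–Pearl intervals are $[0,1/2]$ for $PNS$ and $[0,1]$ for $PN$. The limiting Kuroki–Cai intervals are $[1/\pi,1/2]$ and $[2/\pi,1]$. We show that the intermediate lower bounds are
$$L_k^{PNS}=\frac1{2N}\cot\frac\pi{2N},\qquad L_k^{PN}=2L_k^{PNS},\qquad N=\lfloor k/2\rfloor+1.\tag{7}$$

The case $k=1$ is immediate, so let $k\ge2$. Every affine function that vanishes on the segment (6) has mean square zero under a feasible $\nu$. Thus $\nu$ is supported on that segment. Its objective in (5) is then $E_\nu|\tau|/2$ for $PNS$ and $E_\nu|\tau|$ for $PN$.

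Let $\nu_N$ make $U$ uniform on the $2N$ points $i\pi/N$. It integrates trigonometric polynomials of degree at most $2N-1$ exactly. Since $k\le2N-1$, it is feasible, and
$$E_{\nu_N}|\tau|=\frac1N\sum_{i=0}^{N-1}\sin\frac{i\pi}N=\frac1N\cot\frac\pi{2N}.$$

To prove optimality we use the classical interpolation argument for moment problems (Karlin and Studden, 1966). Interpolate $\sqrt v$ at the distinct points $v=\sin^2(i\pi/N)$, matching derivatives at those in $(0,1)$. These $N$ conditions define a polynomial $q$ of degree at most $N-1$.

The $N$th derivative of $\sqrt v$ has sign $(-1)^{N-1}$. The node polynomial has the same sign on $[0,1]$, because $1$ is a node exactly when $N$ is even. The remainder formula gives $q(\tau^2)\le|\tau|$, with equality on the support of $\nu_N$. Since $2(N-1)\le k$, every feasible $\nu$ satisfies
$$E_\nu|\tau|\ge E_\nu q(\tau^2)=E_{\nu_N}q(\tau^2)=E_{\nu_N}|\tau|.$$
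This proves (7).

**Table 2: Optimal limiting lower bounds for $n\asymp M^\gamma$**

| Range of $\gamma$ | $PNS$ | $PN$ |
|---|---|---|
| $(0,1/2)$: Tian–Pearl | 0 | 0 |
| $(1/2,3/4)$ | 0.250 | 0.500 |
| $(3/4,5/6)$ | 0.289 | 0.577 |
| $(5/6,7/8)$ | 0.302 | 0.604 |
| $(7/8,9/10)$ | 0.308 | 0.616 |
| All strata known: Kuroki–Cai | 0.318 | 0.637 |

In this population, the "more probable than not" standard $PN>1/2$ can be established with a fixed margin when $\gamma>3/4$. No valid rule can do so when $\gamma<3/4$.

## 6 Conclusion

Stratified analysis can narrow the Tian–Pearl bounds even when no individual stratum can be estimated. The bound (4) is always valid, reduces to the Kuroki–Cai bound when data are plentiful, and is otherwise optimal in the senses of Theorems 1 and 2.

These results concern statistical information. Our constants are too conservative for direct use, and we have not studied the numerical solution of (3). We have also not determined the best additive error in Theorem 1(b), or the exact behavior at the thresholds $n\asymp M^{1-1/k}$.

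## Appendix

In A.3 and A.4, sums over $\kappa$ exclude $\kappa=0$. There are at most $8^j$ vectors with $|\kappa|=j$. Let $\nu_P$ be the measure with a unit mass at each $\theta_s$, and put
$$z_s=z(\theta_s),\qquad Z=\sum_sz_s,\qquad\Lambda=\sum_sz_sf(\theta_s).$$
We use three elementary inequalities. First, $wz\le1/(3eg)$ on $\mathcal C$. Second, for $W\ge0$ with mean $b>0$,
$$E(\sqrt W-\sqrt b)^2\le\operatorname{Var}(W)/b.\tag{8}$$
Third, the Hellinger bound on total variation gives
$$\mathrm{TV}\Big(\bigotimes_\kappa\mathrm{Poi}(b_\kappa),\bigotimes_\kappa\mathrm{Poi}(b'_\kappa)\Big)^2\le\sum_\kappa\big(\sqrt{b_\kappa}-\sqrt{b'_\kappa}\big)^2.\tag{9}$$

### A.1 Proof of Lemma 1

If $M_0<n^{1/3}$, substitute sample proportions into $f$. The Lipschitz property and the Cauchy–Schwarz inequality bound the mean error by
$$2\sum_{s\in D}\sum_{i=1}^8\sqrt{2\theta_{s,i}/n}\le2\sqrt{48M_0/n}.$$

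Otherwise we use the following result of Jiao, Han and Weissman (2018). If $\log N=O(\log B)$, the $L_1$ distance between two unknown distributions on $B$ points can be estimated from Poisson$(N)$ observations of each with mean squared error $O(B/(N\log N))$. We take $N=n/4$ and $B=M_0+1$, and truncate the estimate to $[0,2]$. The chance of needing more than $n/2$ observations adds only $O(1/n)$ to the mean absolute error.

Each $\Delta_i(\theta_s)$ is the difference of the probabilities of two events contained in $\{S=s\}$, observed in two different studies. In each of these studies, replace a record by $s$ if $s\in D$ and the corresponding event occurs, and by one extra symbol otherwise. The resulting distributions have $L_1$ distance
$$\sum_{s\in D}|\Delta_i(\theta_s)|+\Big|\sum_{s\in D}\Delta_i(\theta_s)\Big|.$$
Sums over $D$ of fixed linear functions are estimated with mean error $O(n^{-1/2})=O(r)$. The identity $t^+=(t+|t|)/2$ and Table 1 finish the proof. ∎

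### A.2 A Poisson approximation

**Lemma 2.** *Let $O_1,\dots,O_M$ be independent discrete variables. Each value is either $0$, a mark $\kappa$, or an unmarked nonzero value. Suppose that $\Pr(O_s=0)>0$ and*
$$p_{s\kappa}:=\Pr(O_s=\kappa)\le\gamma_\kappa\Pr(O_s=0),\qquad\gamma_\kappa\le1.$$
*Let $K$ list the pairs $(s,O_s)$ with unmarked nonzero values, let $R_\kappa$ count the mark $\kappa$, and put $b_\kappa=\sum_sp_{s\kappa}$. Then the law of $(K,(R_\kappa))$ is within $2\sum_\kappa\sqrt{\gamma_\kappa}$ in total variation of $\mathrm{Law}(K)\otimes\bigotimes_\kappa\mathrm{Poi}(b_\kappa)$.*

*Proof.* Order the marks, discarding those with $b_\kappa=0$. Reveal $K$, and then reveal the indices carrying each mark in turn. Just before mark $\kappa$, let $I_s$ indicate that $s$ is still unrevealed, and put $q_s=EI_s\ge\Pr(O_s=0)$.

Given what has been revealed, $R_\kappa$ is a sum of independent Bernoulli variables with parameters $I_sp_{s\kappa}/q_s\le\gamma_\kappa$. Barbour and Hall (1984) showed that a sum of independent Bernoulli$(p_i)$ variables is within $\sum p_i^2/\sum p_i$ in total variation of the Poisson law with the same mean. So the conditional law of $R_\kappa$ is within $\gamma_\kappa$ of $\mathrm{Poi}(W)$, where $W=\sum_sI_sp_{s\kappa}/q_s$.

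The $I_s$ are independent. Hence $EW=b_\kappa$ and $\operatorname{Var}W\le\sum_sp_{s\kappa}^2/q_s\le\gamma_\kappa b_\kappa$. By (8) and (9), the expected distance between the conditional law of $R_\kappa$ and $\mathrm{Poi}(b_\kappa)$ is at most $\gamma_\kappa+\sqrt{\gamma_\kappa}\le2\sqrt{\gamma_\kappa}$. Replacing the counts one at a time proves the bound for any initial segment of the marks. Passing to the limit proves the lemma. ∎

### A.3 Every feasible measure limits every competitor

**Lemma 3.** *Let $M\ge6h$ and $m\ge6/\beta$. Suppose that a measure $\nu\ge0$ on $\mathcal C$ satisfies*
$$\int w\,d\nu\le1,\qquad\int z\,d\nu\le Z+2\sigma,\qquad\Big|\sqrt{\phi_\kappa(\nu)}-\sqrt{\phi_\kappa(\nu_P)}\Big|\le2t_\kappa\quad(\kappa\ne0).\tag{10}$$
*Then*
$$A-\Lambda+\int fz\,d\nu\ge pL_m^*(P)-m^{-1/2}.$$

*Proof.* **Step 1: an alternative array.** Since $\sum_s(1-z_s)\le3g$, we have $Z\ge3h$. Put $\zeta=Z/(Z+2\sigma)$. Then
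$$(1-\sqrt\zeta)^2\le(1-\zeta)^2\le4\sigma^2/Z^2\le4/(3\beta h).\tag{11}$$
The measure $\zeta z\,d\nu/Z$ has mass at most one. Complete it to a distribution $\lambda$ by adding an atom at $0$.

Independently for each $s$, flag stratum $s$ with probability $z_s$. If $s$ is flagged, draw $\theta'_s$ from $\lambda$. Otherwise set $\theta'_s=\theta_s$. We compare two experiments. In the first, the count vector of $s$ has law $\pi_u(\cdot;\theta_s)$ regardless of its flag. In the second, it has law $\pi_u(\cdot;\theta'_s)$.

We have $z(\theta)\pi_u(\kappa;\theta)=\rho^{|\kappa|}\pi_h(\kappa;\theta)$. So the expected numbers of flagged strata with count vector $\kappa\ne0$ in the two experiments are
$$b_\kappa=\rho^{|\kappa|}\phi_\kappa(\nu_P),\qquad b'_\kappa=\zeta\rho^{|\kappa|}\phi_\kappa(\nu).$$
Also,
$$\sum_\kappa|\kappa|\rho^{|\kappa|}\phi_\kappa(\nu)=u\int|\theta|z\,d\nu\le3u,\tag{12}$$
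and the same holds for $\nu_P$. From (10)–(12),
$$\begin{aligned}
\sum_\kappa|\kappa|\big(\sqrt{b_\kappa}-\sqrt{b'_\kappa}\big)^2
&\le8\sum_\kappa|\kappa|\rho^{|\kappa|}t_\kappa^2+6u(1-\sqrt\zeta)^2\\
&\le\frac8\beta\sum_{j\ge1}j(128\rho)^j+\frac{8\rho}\beta
\le\frac{2056\rho}\beta\le\beta^2.
\end{aligned}\tag{13}$$

**Step 2: the experiments are close.** Let $O_s=0$ if the count vector of $s$ is zero. Otherwise let $O_s$ be that vector, regarded as a mark if $s$ is flagged and as an unmarked value if it is not. The list $K$ of Lemma 2 has the same law in both experiments.

In the first experiment,
$$\frac{p_{s\kappa}}{\Pr(O_s=0)}=z_s\frac{(u\theta_s)^\kappa}{\kappa!}=(u/g)^{|\kappa|}\pi_g(\kappa;\theta_s)\le(2\rho)^{|\kappa|}.$$
In the second, $p_{s\kappa}=z_sb'_\kappa/Z\le z_s\rho^{|\kappa|}$, because $\phi_\kappa(\nu)\le h\int|\theta|\,d\nu\le3h\le Z$. Moreover, by (12),
$$\Pr(O_s=0)\ge z_s\Big(1-\sum_\kappa b'_\kappa/Z\Big)\ge z_s(1-\rho)\ge z_s/2.$$
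Thus Lemma 2 applies to both experiments with $\gamma_\kappa=(2\rho)^{|\kappa|}$. Its error in each is at most $2\sum_{j\ge1}(8\sqrt{2\rho})^j\le\beta/2$.

By (9) and (13), the two laws of $(K,(R_\kappa))$ are within $2\beta$ in total variation. The same is then true of the unordered collections of count vectors, which are functions of $(K,(R_\kappa))$.

**Step 3: applying the competitor.** Let $\ell\in[0,1]$, and let $T$ be a valid invariant rule with $m$ subjects per study and $\Pr_P(T\ge\ell)\ge2\alpha$. Define a test that accepts when both of the following hold:

- each study has at least $m$ records;
- $T\ge\ell$ on $m$ randomly chosen and ordered records from each study.

By invariance, its acceptance probability depends only on the unordered collection of count vectors.

Chebyshev's inequality gives $\Pr(\mathrm{Poi}(2m)<m)\le2/m$. So the test accepts with probability at least $2\alpha-\beta$ in the first experiment, and at least $2\alpha-3\beta$ in the second.

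Put $\Xi=\sum_s(f-\ell c)(\theta'_s)$, and condition on an array $\theta'$ with $\Xi<0$. Dividing the array by $\sum_sw(\theta'_s)$ gives a population $P'$ with positive denominator and $L(P')<\ell$. Given the study sizes, the records are independent draws from $P'$. Validity of $T$ therefore bounds the conditional acceptance probability by $\alpha$. It follows that
$$\Pr(\Xi\ge0)\ge2\alpha-3\beta-\alpha=\beta.\tag{14}$$

**Step 4: passing to expectations.** The summands of $\Xi$ are independent, and $|f-\ell c|\le w$. Bounding each variance by the mean squared deviation from $(f-\ell c)(\theta_s)$ gives
$$\operatorname{Var}\Xi\le2\sum_sz_sw(\theta_s)^2+2\zeta\int w^2z\,d\nu\le\frac4{3eg}\le\frac1g.$$
Chebyshev's inequality and (14) imply $E\Xi\ge-(\beta g)^{-1/2}$.

The function $c$ is linear, with $0\le c(\kappa)\le|\kappa|$. By the Cauchy–Schwarz inequality, (12) and (13),
$$\Big|E\sum_sc(\theta'_s)-p\Big|=\frac1u\Big|\sum_\kappa c(\kappa)(b'_\kappa-b_\kappa)\Big|\le\frac{\beta\sqrt{12u}}u.$$
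Finally, $E\sum_sf(\theta'_s)=A-\Lambda+\zeta\int fz\,d\nu$. Since $\zeta\le1$,
$$A-\Lambda+\int fz\,d\nu\ge\ell p-\beta\sqrt{12/u}-(\beta g)^{-1/2}\ge\ell p-m^{-1/2}.$$
Taking the supremum over $\ell$ proves the lemma. ∎

### A.4 Proof of Theorem 1

First let $M\ge6h$. For the analysis, extend the first half of each study to an infinite independent sequence, so that the pilot is always defined. Consider four conditions:

1. The pilot has at most $3h/\beta$ subjects.
2. $|\sqrt{F_\kappa}-\sqrt{\phi_\kappa(\nu_P)}|\le t_\kappa$ for all $\kappa\ne0$.
3. $\big|M-|D|-Z\big|\le\sigma$.
4. $|H_D-(A-\Lambda)|+|\hat p-p|\le\delta$.

Condition 1 fails with probability at most $\beta$, by Markov's inequality. When it holds, $|D|\le M_0$.

Each $F_\kappa$ is a sum of independent indicators with mean $\phi_\kappa(\nu_P)$. By (8), condition 2 fails with probability at most $\sum_\kappa t_\kappa^{-2}\le\beta\sum_{j\ge1}2^{-j}=\beta$.

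Strata enter $D$ independently with probabilities $1-z_s$. Thus $E|D|=M-Z$ and $\operatorname{Var}|D|\le3h$, so condition 3 fails with probability at most $\beta$.

The sum $\sum_{s\in D}f(\theta_s)$ has mean $A-\Lambda$ and variance at most $\sum_sz_sw(\theta_s)^2\le1/g$. The second half of the data is independent of $D$, and $E|\hat p-p|\le n^{-1/2}$. By Lemma 1 and Markov's inequality, the probability that condition 1 holds and condition 4 fails is at most $\beta$.

Hence all four conditions hold with probability at least $1-\alpha$. On this event, $\nu_P$ satisfies (3), so $V\le\Lambda$. Then $H_D+V-\delta\le A$ and $\hat p+\delta\ge p$, which proves (a).

On the same event, every solution of (3) satisfies (10). If $m\ge6/\beta$, Lemma 3 gives
$$H_D+V-\delta\ge pL_m^*(P)-m^{-1/2}-2\delta.$$
Since $\hat p+\delta\le p+2\delta$ and $L_m^*(P)\le1$,
$$\hat L\ge L_m^*(P)-(m^{-1/2}+4\delta)/p.$$

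It remains to bound $\delta$. Write $\epsilon_m=\sqrt{m/(n\log n)}+m^{-1/2}$. If $M_0\ge n^{1/3}$, then $r=O(\epsilon_m)$ because $M_0=O(m)$. Otherwise $r\le n^{-1/3}=O(\epsilon_m)$ because $\epsilon_m\ge2(n\log n)^{-1/4}$. Hence $\delta=O(\epsilon_m)$, with constants depending only on $\alpha$, and (b) follows. For $m<6/\beta$, part (b) is trivial once $C\ge\sqrt{6/\beta}$.

Now let $M<6h$, so that $M_0=M$. By Lemma 1 and Markov's inequality, $|H_D-A|+|\hat p-p|\le\delta$ with probability at least $1-\beta$. On this event, $L(P)-4\delta/p\le\hat L\le L(P)$. Here $\delta=O(r)=O(\epsilon_m)$ and $L(P)\ge L_m^*(P)$, so (a), (b) and (c) all follow. ∎

### A.5 Proof of Theorem 2

We need a form of the standard duality for moment problems that holds on the unbounded cone $\mathcal C$.

**Lemma 4.** *For every $\eta>0$ there is a polynomial $q$ of degree at most $k$ with $q\le f$ on $\mathcal C$ and $\int q\,d\mu\ge\bar cL_k-\eta$.*

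*Proof.* Let $(1,\Phi)$ be a basis of the polynomials of degree at most $k$ on the span of $\mathcal C$, and put $v_\mu=\int\Phi\,d\mu$.

For unequal strata, $v_\mu$ is interior to the convex hull of $\Phi(\mathcal C)$. Otherwise a supporting hyperplane would give a nonzero polynomial, nonnegative on $\mathcal C$, with $\mu$-integral zero. It would vanish on the support of $\mu$, which has nonempty interior, and this is impossible.

On that convex hull, let $G(v)$ be the infimum of $\int f\,d\nu$ over finitely supported distributions with $\int\Phi\,d\nu=v$. The function $G$ is finite and convex, so it has a supporting affine function at $v_\mu$. Composing this function with $\Phi$ gives $q$, because $G(\Phi(\theta))\le f(\theta)$.

For equal strata, $\Theta=\mathcal C\cap\{w=1\}$ is compact. The point $(v_\mu,\bar cL_k-\eta/2)$ lies outside the compact convex hull of $(\Phi,f)(\Theta)$. The higher point $(v_\mu,\int f\,d\mu)$ lies in that hull. Strict separation therefore gives a polynomial $q_0$ of degree at most $k$, with $q_0\le f$ on $\Theta$ and $\int q_0\,d\mu\ge\bar cL_k-\eta/2$.

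Multiply the monomials of $q_0$ by powers of $w$ to obtain a homogeneous polynomial $Q$ of degree $k$. By homogeneity of $f$,
$$Q-f\le B|w^k-w|\quad\text{on }\mathcal C,\qquad B=\max_\Theta|q_0|.$$
For $k=1$, take $q=Q$. For $k\ge2$, the polynomial $R(w)=w^k-kw+k-1$ is positive on $[0,\infty)$ except at $w=1$, where it vanishes, and it grows like $w^k$. Thus $B|w^k-w|\le\eta/2+B'R(w)$ for a sufficiently large $B'$. Take $q=Q-\eta/2-B'R(w)$. ∎

*Proof of (a).* We have $h\asymp n$ and $\delta\to0$, and eventually $M\ge6h$. Work on the event of A.4, which has probability at least $1-\alpha$ given the population. On it, (3) is feasible, every feasible $\nu$ satisfies (10), and $H_D\ge-\delta$. Define
$$J_\kappa(\nu)=\frac1M\int(M\theta)^\kappa e^{-h|\theta|}\,d\nu=\frac{\kappa!\,M^{|\kappa|-1}}{h^{|\kappa|}}\,\phi_\kappa(\nu).$$
For $1\le|\kappa|\le k$, the factor multiplying $\phi_\kappa(\nu)$ tends to zero. So (10) gives $\sqrt{J_\kappa(\nu)}-\sqrt{J_\kappa(\nu_P)}\to0$, uniformly over feasible $\nu$.

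By the law of large numbers and $h/M\to0$, we have $J_\kappa(\nu_P)\to\int\theta^\kappa d\mu$ in probability. Also, (3) gives $J_0(\nu)\le1+\sigma/M=1+o(1)$.

Let $q=\sum_{|\kappa|\le k}q_\kappa\theta^\kappa$ be as in Lemma 4. Its constant term is at most $f(0)=0$, so the upper bound on $J_0$ suffices. Uniformly over feasible $\nu$,
$$\int fz\,d\nu\ge\frac1M\int f(M\theta)e^{-h|\theta|}\,d\nu\ge\sum_{|\kappa|\le k}q_\kappa J_\kappa(\nu)\ge\int q\,d\mu-o_P(1).$$
Hence $V\ge\bar cL_k-\eta-o_P(1)$. Since $\hat p\to\bar c$ in probability, choosing $\eta<\bar c\varepsilon$ proves (a). ∎

*Proof of (b).* Choose $\nu$ feasible in (5) with $\int f\,d\nu/\bar c<L_k+\varepsilon/2$. Let $B$ bound $|\vartheta|$ on the supports of $\mu$ and $\nu$, and put $t=2n/M$. Draw the $\vartheta_s$ independently, either all from $\mu$ or all from $\nu$, and give stratum $s$ a count vector with law $\pi_t(\cdot;\vartheta_s)$. In the expansion
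$$\pi_t(\kappa;\vartheta)=\sum_{i\ge0}\frac{(-t|\vartheta|)^i(t\vartheta)^\kappa}{i!\,\kappa!},$$
the terms with $i+|\kappa|\le k$ have equal integrals under $\mu$ and $\nu$. The absolute values of the terms with $i+|\kappa|=j$ sum over $(i,\kappa)$ to $(2t|\vartheta|)^j/j!$. Thus the two laws of the whole array of counts differ in total variation by at most
$$M\sum_{j>k}\frac{(2tB)^j}{j!}=O\Big(\frac{n^{k+1}}{M^k}\Big)\to0.$$

Under either law, $M^{-1}\sum_sw(\vartheta_s)\to1$, so every study has at least $n$ records with probability tending to one. Choosing and ordering $n$ of them at random reproduces the sampling scheme of Section 3.3, up to an event of vanishing probability.

Under $\nu$, the population bound (1) converges in probability to a value below $L_k+\varepsilon/2$. Validity gives $\Pr(T\ge L_k+\varepsilon)\le\alpha+o(1)$ under $\nu$. The total variation bound transfers this inequality to $\mu$. ∎

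### A.6 Proof of Proposition 3

For $k\ge2$, every feasible $\nu$ has $\int(w-1)^2d\nu=0$. For $k=1$, the minimizing point mass also lies on $\{w=1\}$. On this set, each $\Delta_i$ lies in $[-1,1]$.

The function $t^+=(t+|t|)/2$ is within $e_k/2$ of a polynomial of degree at most $k$ on $[-1,1]$. Hence the integrals of $\Delta_i^+$ under $\mu$ and $\nu$ differ by at most $e_k$. Table 1 gives the upper bounds.

By duality for uniform approximation, there are two distributions on $[-1,1]$ with equal moments through order $k$ whose mean absolute values differ by $2e_k$ (see Cai and Low, 2011). By Carathéodory's theorem, they can be taken finitely supported. Use them as distributions of $\tau$ in (6), and let $\mu$ be the one with the larger mean absolute value. The other is feasible in (5) and lowers $E\tau^+$ by $e_k$. ∎
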